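\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vj}{\mathbf{j}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{On the Cost of Monotone Overapproximation for Polynomial Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Monotone Overapproximation}
\institute{}
\maketitle

\begin{abstract}
Intersections with a polynomial zonotope are checked by enclosing it in a zonotope and splitting it until the enclosures are good enough.
Huang, Luo, Bak and Sun found two defects in the usual enclosure: it becomes arbitrarily too wide as the degree rises, and it can grow when the set is split.
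We ask how far any other enclosure rule can repair both.

\vspace{1em}
The answer depends on where splits are allowed.
Consider polynomials of degree at most $d$ in each of $r$ factors, which have $h=(d+1)^r-1$ non-constant monomials.
Suppose a rule uses at most $m$ generators, commutes with invertible affine maps of the state space, and never grows when a factor is split at an \emph{arbitrary} point.
We prove that it overestimates some width by a factor of at least $\frac1{14}\exp(c\,dh/m)$, for an absolute constant $c>0$.
For one factor, large $d$ and all $m\ge d$, the best such rule has overestimation factor $\exp\Theta(\log d+d^2/m)$.
If only \emph{midpoint} splits are allowed, the obstruction disappears.
For fixed $r$ we construct a rule that never grows, uses $O(h)$ generators and overestimates by $O(\sqrt h)$.
Both orders are optimal among all zonotope enclosures.
\end{abstract}

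\section{Introduction}

Reachability analysis proves a system safe by computing a set of states and showing that it avoids an unsafe region.
Polynomial zonotopes~\cite{althoff,sparse}, the images of a box under polynomial maps, describe such sets accurately but are hard to test.
In practice one tests an enclosing zonotope.
When the test is inconclusive, the range of one factor is cut in two and each piece is enclosed again~\cite{bak}.

Huang, Luo, Bak and Sun~\cite{huang} proved that this process converges under fair splitting, and raised two concerns about the enclosure it uses.
First, the enclosure of a piece need not lie inside the enclosure of the whole, so a split can worsen the bound in some direction.
Second, on Chebyshev polynomials the enclosure is too wide by a factor that is unbounded in the degree.
Both examples have a single factor, and both are about one particular rule.
They leave open whether a better rule could avoid the two problems together.

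Each problem alone has a simple remedy.
Enclosing every monomial in $[-1,1]$ gives a rule that is monotone under splitting, but exponentially too wide in the degree $d$.
Doing the same in the Chebyshev basis gives, for one factor, a rule that is too wide by at most $\sqrt{2d}$, but is not monotone.
We show that, for rules that do not depend on the state coordinates and use $O(d)$ generators, this conflict is unavoidable when cuts may be placed anywhere.
When cuts are placed at the midpoint, as in~\cite{huang}, it can be removed entirely.
Table~\ref{tab:results} gives the results for one factor.

\begin{table}[t]
\centering
\caption{The best worst-case ratio of enclosed width to true width, over coordinate-free rules for one factor and large degree $d$. The first row follows from classical arguments. The last two are new.}
\label{tab:results}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
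\hline
Monotone under & Generators & Best ratio\\
\hline
no requirement & any number & $\Theta(\sqrt d)$\\
midpoint splits & $O(d)$ suffice & $\Theta(\sqrt d)$\\
all splits & $m\ge d$ & $\exp\Theta(\log d+d^2/m)$\\
\hline
\end{tabular}
\end{table}

\vspace{1em}
\noindent
\textbf{Practical Example.}
The polynomial $T_3(\alpha)=4\alpha^3-3\alpha$ has range $[-1,1]$.
Its right half is
\[
T_3\Big(\frac{1+\alpha}{2}\Big)=-1+\tfrac32\alpha^2+\tfrac12\alpha^3=-\tfrac14+\tfrac38T_1(\alpha)+\tfrac34T_2(\alpha)+\tfrac18T_3(\alpha).
\]
The monomial rule starts from the poor enclosure $[-7,7]$ and improves to $[-3,1]$ on this half.
The Chebyshev rule starts from the exact range and deteriorates to $[-\frac32,1]$.

\vspace{1em}
\noindent
\textbf{Contributions.} Let there be $r$ factors, degree at most $d$ in each, and $h=(d+1)^r-1$ non-constant monomials.
\begin{itemize}
\item[$\bullet$] Every coordinate-free rule with $m$ generators that is monotone under all splits has ratio at least $\frac1{14}\exp(c\,dh/m)$. The rule may be nonlinear and may take any amount of time to compute. The proof rests on a new bound for the volume swept by a rotating zonotope (Section~\ref{sec:lower}).
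\item[$\bullet$] For one factor, a rule built from Bernstein coefficients attains this exponent up to a constant factor and an additive $O(\log d)$. Within this class of rules, a polynomial ratio therefore takes $\Theta(d^2/\log d)$ generators (Section~\ref{sec:tight}).
\item[$\bullet$] For midpoint splits there is a monotone linear rule with $(Cd)^r$ generators and ratio $(Cd)^{r/2}$. No rule improves either bound by more than a factor $2^{O(r)}$ (Section~\ref{sec:midpoint}).
\end{itemize}
Section~\ref{sec:prelim} makes these terms precise.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.}
Fix $r,d\ge1$ and let $Q=[-1,1]^r$.
Let $\cP$ be the space of real polynomials in the \emph{factors} $\alpha_1,\dots,\alpha_r$ with degree at most $d$ in each, and let $h=(d+1)^r-1$.
For a compact set $S$, a vector $u$ and a function $p$ on $Q$, put
\[
\rad(S,u)=\tfrac12\Big(\max_{x\in S}u^Tx-\min_{x\in S}u^Tx\Big),\qquad
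\rad(p)=\tfrac12\Big(\max_Q p-\min_Q p\Big).
\]
We write $\oplus$ for the Minkowski sum and $\|\cdot\|_\infty$ for the supremum norm.
The letter $C$ denotes absolute constants.

A \emph{zonotope} with center $g_0$ and generators $g_1,\dots,g_m\in\R^n$ is the set $\{g_0+\sum_{j=1}^m\beta_jg_j\mid\beta_j\in[-1,1]\}$.
A \emph{polynomial zonotope} is a set $P(Q)$, given by a vector of polynomials $P\in\cP^n$.
We leave out the independent generators of~\cite{huang,sparse}, which enclosing and splitting do not alter.

\begin{definition}[Rule]
A \emph{rule} assigns to every $P\in\cP^n$, for every $n$, a zonotope $\cZ(P)\supseteq P(Q)$.
It \emph{has $m$ generators} if every $\cZ(P)$ has at most $m$.
It \emph{has ratio $K$} if
\[
\rad(\cZ(P),u)\le K\rad(P(Q),u)\quad\text{for all $P$ and $u$.}
\]
It is \emph{coordinate-free} if $\cZ(\Lambda P+b)=\Lambda\cZ(P)+b$ for every invertible matrix $\Lambda$ and every vector $b$.
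\end{definition}

The ratio is measured in each direction because a halfspace test looks at one direction at a time.

\begin{definition}[Monotonicity]
\emph{Splitting} the factor $\alpha_k$ at $t\in(-1,1)$ replaces $P$ by two pieces $P\circ\phi$.
Here $\phi$ fixes the other factors and acts on $\alpha_k$ as the increasing affine map from $[-1,1]$ onto $[-1,t]$ or onto $[t,1]$.
A rule is \emph{fully monotone} if $\cZ(P\circ\phi)\subseteq\cZ(P)$ for all $P$ and all such $\phi$.
It is \emph{midpoint-monotone} if this holds for $t=0$.
\end{definition}

A rule is \emph{linear} if its center and generators are $\ell_0(P)$ and $\ell_1(P),\dots,\ell_m(P)$, where the $\ell_j$ are linear functionals on $\cP$ applied to each coordinate, $\ell_0(1)=1$, and $\ell_j(1)=0$ for $j\ge1$.
Linear rules are coordinate-free and satisfy $u^T\cZ(P)=\cZ(u^TP)$.
So their containment, ratio and monotonicity need only be checked for scalar $p$.
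In that case $\cZ(p)=[-U(-p),U(p)]$, where
\begin{equation}\label{eq:U}
U(p)=\ell_0(p)+\sum_{j\ge1}|\ell_j(p)|.
\end{equation}

\begin{example}\label{ex:rules}
The \emph{monomial rule} takes the coefficients of $p$ as the $\ell_j$.
It is fully monotone, because substituting $a\alpha_k+b$ with $|a|+|b|\le1$ cannot increase the sum of the absolute coefficients.
The coefficients of the Chebyshev polynomial $T_k$ have absolute sum $\frac12((1+\sqrt2)^k+(1-\sqrt2)^k)$.
Expanding $p$ in products of the $T_k$ shows that, for fixed $r$, the ratio is $e^{\Theta(d)}$.
The rule studied in~\cite{huang} differs only in enclosing even monomials in $[0,1]$.

For $r=1$, the \emph{Chebyshev rule} takes the coefficients of $p$ in the basis $T_0,\dots,T_d$.
It has ratio $\sqrt{2d}$ by Parseval's identity and the Cauchy--Schwarz inequality.
\end{example}

All our lower bounds apply the rule to a single polynomial zonotope and its pieces.

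\begin{lemma}\label{lem:seminorm}
For a rule with $m$ generators and ratio $K$, there are linear functionals $\ell_1,\dots,\ell_m$ on $\cP$ such that $N(p)=\sum_j|\ell_j(p)|$ satisfies
\begin{equation}\label{eq:sandwich}
\rad(p)\le N(p)\le K\rad(p).
\end{equation}
In particular $m\ge h$ and $K\ge1$.
If the rule is coordinate-free and fully monotone, then, writing $x=\alpha_1$ and $y=(\alpha_2,\dots,\alpha_r)$,
\begin{equation}\label{eq:mono}
N\big(p(ax+b,y)\big)\le N(p)\qquad\text{whenever } a>0,\ a+|b|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Let $M\in\cP^h$ list the non-constant monomials, and write $p=p(0)+u_p^TM$.
Let $g_j$ be the generators of $\cZ(M)$ and put $\ell_j(p)=u_p^Tg_j$.
Then $N(p)=\rad(\cZ(M),u_p)$, which gives~\eqref{eq:sandwich}.
Since $N$ vanishes only on constants, $m\ge h$.

Let $\phi$ be a splitting map.
Composition with $\phi$ is an automorphism of $\cP$ that fixes constants.
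Hence $M\circ\phi=\Lambda M+b'$ with $\Lambda$ invertible, and $u_{p\circ\phi}=\Lambda^Tu_p$.
It follows that
\[
N(p\circ\phi)=\rad(\Lambda\cZ(M)+b',u_p)=\rad(\cZ(M\circ\phi),u_p)\le N(p).
\]
Every map in~\eqref{eq:mono} is a composition of at most two splitting maps. \qed
\end{proof}

In~\cite{huang} the left piece is parametrized in the decreasing direction.
This makes no difference here.
Under that convention, letting $t\to1$ gives $N(p(-x,y))\le N(p)$, and~\eqref{eq:mono} follows again.
The proofs for our two constructions work in either direction.

\section{Full Monotonicity is Expensive}
\label{sec:lower}

Inequality~\eqref{eq:mono} lets us slide an interval by $s$, provided we also shorten it by $2s$.
On a rapidly oscillating function, sliding acts as a fast rotation.
A zonotope with few generators has corners, and it sweeps out extra volume as it rotates.
The enclosure for the longer interval has to contain this volume, and the losses compound as the interval grows.
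The work lies in bounding the swept volume from below for \emph{every} zonotope, however badly shaped.

\subsection{Volume Estimates}

Let $[v]$ be the segment from $-v/2$ to $v/2$.
Let $Z=[g_1]\oplus\dots\oplus[g_m]$ be a full-dimensional zonotope in $\R^n$, with $n\ge2$.
We use the volume formula~\cite{shephard}
\begin{equation}\label{eq:volume}
\vol Z=\sum_{|S|=n}|\det g_S|,
\end{equation}
where $g_S$ lists the generators indexed by $S\subseteq\{1,\dots,m\}$.
We also use the Brunn--Minkowski inequality~\cite{schneider}, in the form that $\ln\vol$ is concave under Minkowski combinations of convex sets.
Define
\[
\|v\|_Z=\sum_{|F|=n-1}\frac{|\det(g_F,v)|}{\vol Z},\qquad
\Delta_Z(u,v)=\sum_{|G|=n-2}\frac{|\det(g_G,u,v)|}{\vol Z}.
\]
The first is a norm, and~\eqref{eq:volume} gives $\vol(Z\oplus[v])=(1+\|v\|_Z)\vol Z$.
So $\|v\|_Z\vol Z$ is the Euclidean length $|v|$ times the volume of the projection of $Z$ along $v$.

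\begin{lemma}\label{lem:add}
For any $v_1,\dots,v_k$, we have $\vol\big(Z\oplus\bigoplus_j[v_j]\big)\le\exp\big(\sum_j\|v_j\|_Z\big)\vol Z$.
\end{lemma}
\begin{proof}
The function $t\mapsto\ln\vol(Z\oplus t\bigoplus_j[v_j])$ is concave for $t\ge0$.
By~\eqref{eq:volume}, its right derivative at $0$ is $\sum_j\|v_j\|_Z$. \qed
\end{proof}

The next lemma says that $\Delta_Z$ dominates ``base times height'', with a constant independent of $n$.
Its proof is a planar version of the covariogram method of Gardner and Zhang~\cite{gardner}.

\begin{lemma}\label{lem:area}
For all $u,v\in\R^n$, we have $\|u\|_Z\cdot\min_{\lambda\in\R}\|v-\lambda u\|_Z\le8\Delta_Z(u,v)$.
\end{lemma}
\begin{proof}
Let $a=\|u\|_Z$ and $b=\min_\lambda\|v-\lambda u\|_Z$.
If $u$ and $v$ are dependent, then $ab=0$.
Otherwise we may assume $u=e_1$ and $v=e_2$, since neither side changes when one invertible linear map is applied to $Z$, $u$ and $v$.

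For $z$ in the plane of $e_1$ and $e_2$, let $\chi(z)=\vol(Z\cap(Z+z))$.
This function is log-concave by the Brunn--Minkowski inequality.
For $z\ne0$ and $t\ge0$, a chord of $Z$ parallel to $z$ with length $l$ contributes $\max(l-t|z|,0)$ to $\chi(tz)$.
Integrating over the projection of $Z$ along $z$, we find that $\chi(tz)$ has right derivative $-\|z\|_Z\vol Z$ at $t=0$.
Therefore $\chi(z)\le e^{-\|z\|_Z}\vol Z$.

The unit ball of $\|\cdot\|_Z$ in this plane lies in the strip $|z_2|\le1/b$, and its chords parallel to $e_1$ have length at most $2/a$.
Its area is thus at most $4/(ab)$.
The integral of $e^{-\|z\|_Z}$ over the plane is twice that area, so
\[
\int\chi(z)\,dz\le\frac{8\vol Z}{ab}.
\]
Let $Z'$ be the projection of $Z$ onto the last $n-2$ coordinates, with $\vol Z'=1$ if $n=2$.
By~\eqref{eq:volume}, $\vol Z'=\Delta_Z(u,v)\vol Z$.
If $A(y)$ is the area of the section of $Z$ over $y\in Z'$, then Fubini's theorem and the Cauchy--Schwarz inequality give
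\[
\int\chi(z)\,dz=\int_{Z'}A(y)^2\,dy\ge\frac{(\vol Z)^2}{\vol Z'}=\frac{\vol Z}{\Delta_Z(u,v)}.
\]
The two bounds together prove the lemma. \qed
\end{proof}

\subsection{Rotating a Zonotope}

For a real $n\times n$ matrix $D$, let
\[
W_s=\conv\bigcup_{0\le\sigma\le s}e^{\sigma D}Z
\]
be the convex set swept by $Z$ up to time $s$.
We want to know how small $\gamma$ can be if $\vol W_s\le e^{\gamma ns}\vol Z$.
Regular polygons suggest the answer.

\begin{example}\label{ex:polygon}
A regular $2k$-gon inscribed in the unit circle, $k\ge2$, has $k$ generators and area $k\sin(\pi/k)$.
Rotating it through an angle $\theta\le\pi/k$ sweeps a convex hull of area $k(\theta+\sin(\pi/k-\theta))$, after which the hull is the disc.
By concavity, the area grows by a factor of at most $e^{\theta\tan(\pi/2k)}\le e^{2\theta/k}$.
A product of $n/2$ such polygons has $m=kn/2$ generators.
If each turns with angular speed $\omega$, we can take $\gamma=\omega n/(2m)$.
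\end{example}

We show that no zonotope does better by more than a constant factor.
The first step extracts information from very short times.

\begin{lemma}\label{lem:first}
If $D$ has trace zero and $\vol W_s\le e^{\gamma ns}\vol Z$ for all small $s>0$, then $\sum_j\Delta_Z(g_j,Dg_j)\le4\gamma n$.
\end{lemma}
\begin{proof}
The set $W_s$ contains $\frac12(Z\oplus e^{sD}Z)$.
By~\eqref{eq:volume}, the volume of this zonotope is $2^{-n}$ times the sum of $|\det|$ over all choices of $n$ of the $2m$ vectors $g_j$, $e^{sD}g_j$.
We keep two kinds of choices.

Take first those that use each index of an $n$-set $S$ once.
By multilinearity and the triangle inequality, they sum to at least $|\det((I+e^{sD})g_S)|$.
Over all $S$, they contribute at least $|\det\frac12(I+e^{sD})|\vol Z=(1+O(s^2))\vol Z$.

Take next those that use an index $j$ twice and each index of an $(n-2)$-set $G\not\ni j$ once.
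There are $2^{n-2}$ for each pair $(j,G)$, and each equals $s|\det(g_G,g_j,Dg_j)|+O(s^2)$.
Sets $G\ni j$ contribute nothing to $\Delta_Z(g_j,Dg_j)$, so
\[
e^{\gamma ns}\ge1+\frac s4\sum_j\Delta_Z(g_j,Dg_j)+O(s^2).
\]
Now let $s\to0$ with $Z$ and $D$ fixed. \qed
\end{proof}

If $\gamma$ is small, Lemmas~\ref{lem:area} and~\ref{lem:first} force the important generators to be nearly real eigenvectors of $D$.
A filter tuned to the frequency of the rotation almost annihilates such vectors, yet its determinant is large.
This is the contradiction behind the next result.

\begin{proposition}\label{prop:sweep}
Let $\eps=1/2500$, $\omega>0$ and $L=1/(\eps\omega)$.
Suppose every eigenvalue of the real matrix $D$ has the form $\pm\ii\nu$ with $\omega\le\nu\le(1+\eps)\omega$.
If $\vol W_s\le e^{\gamma ns}\vol Z$ for all $0\le s\le L$, then
\[
\gamma>\frac{\eps^2}{32}\cdot\frac{\omega n}{m}.
\]
\end{proposition}
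\begin{proof}
Suppose not, and write $W=W_L$.
This set is convex and symmetric about the origin.
Since $m\ge n$, we have $\gamma L\le1$, so $\vol W\le e^n\vol Z$.

\smallskip\noindent\emph{Step 1: residuals.}
Call $j$ \emph{heavy} if $\|g_j\|_Z\ge\eps n/m$, and \emph{light} otherwise.
For heavy $j$, choose $\lambda_j\in\R$ to minimize the norm $\|v_j\|_Z$ of $v_j=Dg_j-\lambda_jg_j$.
The trace of $D$ is zero, so Lemmas~\ref{lem:area} and~\ref{lem:first} give
\[
\sum_{j\text{ heavy}}\|Lv_j\|_Z\le L\cdot\frac{m}{\eps n}\cdot32\gamma n\le n.
\]
Also $\sum_{j\text{ light}}\|g_j/\eps\|_Z\le n$.
By Lemma~\ref{lem:add}, the zonotope
\[
Y=\bigoplus_{j\text{ heavy}}[Lv_j]\ \oplus\bigoplus_{j\text{ light}}[g_j/\eps]
\]
satisfies $\vol(Y\oplus Z)\le e^{2n}\vol Z$.
Take a maximal family of translates $y+Z$, $y\in Y$, with disjoint interiors.
It has at most $e^{2n}$ members, and by maximality the corresponding sets $y+2Z$ cover $Y$.

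\smallskip\noindent\emph{Step 2: the filter.}
Define the real matrices
\[
A=\frac1L\int_0^L\cos(\omega s)\,e^{sD}\,ds,\qquad
B=\frac1L\int_0^L\sin(\omega s)\,e^{sD}\,ds.
\]
By convexity and symmetry, $AZ\subseteq W$ and $BZ\subseteq W$.
Integrating $e^{s(D-\ii\omega I)}$ gives
\[
L(A-\ii B)(D-\ii\omega I)=e^{-\ii\omega L}e^{LD}-I.
\]
For heavy $j$ we have $(D-\ii\omega I)g_j=v_j+(\lambda_j-\ii\omega)g_j$, and hence
\[
(A-\ii B)g_j=\frac{e^{-\ii\omega L}e^{LD}g_j-g_j-(A-\ii B)Lv_j}{L(\lambda_j-\ii\omega)}.
\]
Because $\lambda_j$ is real, the denominator has modulus at least $L\omega=1/\eps$.
Taking real parts, $Ag_j$ is a combination of $e^{LD}g_j$, $g_j$, $ALv_j$ and $BLv_j$ with coefficients in $[-\eps,\eps]$.
For light $j$ we simply have $Ag_j=\eps A(g_j/\eps)$.
Summing the segments over all $j$ gives
\[
AZ\subseteq\eps\big(e^{LD}Z\oplus Z\oplus AY\oplus BY\big).
\]
By Step~1, each of $AY$ and $BY$ is covered by at most $e^{2n}$ translates of $2W$.
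So $AZ$ is covered by at most $e^{4n}$ translates of $6\eps W$.
Comparing volumes,
\begin{equation}\label{eq:det}
|\det A|\le(6e^5\eps)^n<0.36^n.
\end{equation}

\smallskip\noindent\emph{Step 3: the spectrum.}
Let $\sinc t=(\sin t)/t$.
The eigenvalue of $A$ that corresponds to the eigenvalue $\pm\ii\nu$ of $D$ has real part
\[
\frac1L\int_0^L\cos(\omega s)\cos(\nu s)\,ds=\frac{\sinc((\nu-\omega)L)+\sinc((\nu+\omega)L)}2.
\]
Since $0\le(\nu-\omega)L\le1$ and $(\nu+\omega)L\ge1/\eps$, this is at least $(\sin1-\eps)/2>0.42$.
Thus $|\det A|>0.42^n$, which contradicts~\eqref{eq:det}. \qed
\end{proof}

\subsection{From Splitting to Rotation}

Translation has no rotating modes on $\cP$ itself, since differentiation is nilpotent there.
We therefore transfer $N$ to a space of trigonometric functions that $\cP$ approximates exponentially well.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $r,d\ge1$, every coordinate-free, fully monotone rule with $m$ generators and ratio $K$ satisfies
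\[
K\ge\frac1{14}\exp\Big(c\,\frac{dh}{m}\Big).
\]
\end{theorem}
\begin{proof}
We make no attempt to optimize constants, and take $c=10^{-16}$ and $d_0=120000$.
Let $N$, $x$ and $y$ be as in Lemma~\ref{lem:seminorm}.
Since $m\ge h$ and $K\ge1$, the claim is immediate if $d<d_0$ or $K>e^{d/2}$.
So assume $d\ge d_0$ and $K\le e^{d/2}$.

\smallskip\noindent\emph{Step 1: a trigonometric space.}
Put $q=\lfloor d/d_0\rfloor$.
Let $\cF$ be the span of the functions
\[
\cos(2\pi kx)\,g(y),\qquad\sin(2\pi kx)\,g(y),\qquad 2500q<k\le2501q,
\]
where $k$ is an integer and $g$ has degree at most $d$ in each variable.
Its dimension is $n=2q(d+1)^{r-1}\ge h/d_0$.
For $f\in\cF$, let $\|f\|_\infty$ be the supremum over $\R\times[-1,1]^{r-1}$.

The largest frequency is $\Omega=5002\pi q\le d/e^2$, so $\Omega^d/d!\le(e\Omega/d)^d\le e^{-d}$.
Bernstein's inequality for trigonometric polynomials~\cite{devore} states that $\|\partial_xf\|_\infty\le\Omega\|f\|_\infty$.
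Therefore
\begin{equation}\label{eq:deriv}
\|\partial_x^{d+1}f\|_\infty/d!\le de^{-d}\|f\|_\infty.
\end{equation}
Let $\cT f\in\cP$ be the Taylor polynomial of $f$ of degree $d$ in $x$, taken at $x=0$.
By~\eqref{eq:deriv}, $|f-\cT f|\le e^{-d}\|f\|_\infty$ on $Q$.
For $\frac12\le w\le1$, define
\[
N_w(f)=N\big((\cT f)(wx,y)\big).
\]
The interval $[-w,w]$ contains a full period of $f$, over which $f$ has mean zero in $x$.
So $\rad(f(wx,y))$ lies between $\frac12\|f\|_\infty$ and $\|f\|_\infty$, and~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:equiv}
\tfrac14\|f\|_\infty\le N_w(f)\le2K\|f\|_\infty.
\end{equation}
By~\eqref{eq:mono} with $b=0$, the value $N_w(f)$ is nondecreasing in $w$.

\smallskip\noindent\emph{Step 2: sliding.}
Let $(\tau_sf)(x,y)=f(x+s,y)$.
We claim that
\begin{equation}\label{eq:slide}
N_w(\tau_sf)\le e^sN_{w+s}(f)\qquad\text{for } s\ge0,\ w+s\le1.
\end{equation}
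Fix $(x,y)\in Q$ and consider, for $0\le\sigma\le s$,
\[
\Phi(\sigma)=\sum_{k=0}^d\partial_x^kf(\sigma,y)\frac{(wx+s-\sigma)^k}{k!}.
\]
Then $\Phi(0)=(\cT f)(wx+s,y)$ and $\Phi(s)=(\cT\tau_sf)(wx,y)$.
The derivative telescopes to $\partial_x^{d+1}f(\sigma,y)(wx+s-\sigma)^d/d!$, and $|wx+s-\sigma|\le1$.
By~\eqref{eq:deriv}, these two polynomials differ by at most $sde^{-d}\|f\|_\infty$ on $Q$.
By~\eqref{eq:mono} with $a=w/(w+s)$ and $b=s/(w+s)$, the first has seminorm at most $N_{w+s}(f)$.
Hence
\[
N_w(\tau_sf)\le N_{w+s}(f)+Ksde^{-d}\|f\|_\infty\le(1+4sde^{-d/2})N_{w+s}(f),
\]
where we used~\eqref{eq:sandwich} and then~\eqref{eq:equiv}.
As $4de^{-d/2}\le1$, this proves~\eqref{eq:slide}.

\smallskip\noindent\emph{Step 3: a growing family of zonotopes.}
Identify $\cF$ with $\R^n$, and let $D^T$ be the matrix of $\partial_x$, so that $\tau_s=e^{sD^T}$.
The eigenvalues $\pm2\pi\ii k$ of $D$ satisfy the hypothesis of Proposition~\ref{prop:sweep} with
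\[
\omega=5000\pi q\ge d/16,\qquad L=1/(2\pi q)<\tfrac14.
\]
For $0\le t\le\frac12$, the norm $e^tN_{1/2+t}$ is a sum of $m$ absolute values of linear functionals, each continuous in $t$.
It is thus the support function of a full-dimensional zonotope $Z_t\subset\R^n$, centered at the origin, with $m$ generators.
Steps~1 and~2 say that
\begin{equation}\label{eq:family}
e^{\sigma D}Z_t\subseteq Z_{t+\sigma}\subseteq Z_{t+s}\quad\big(0\le\sigma\le s\le\tfrac12-t\big),\qquad Z_{1/2}\subseteq14K\,Z_0,
\end{equation}
the last inclusion because $8\sqrt e<14$.

Let $\gamma=4\ln(14K)$, and let $t^*$ maximize the continuous function $\ln\vol Z_t-\gamma nt$ on $[0,\frac12]$.
By~\eqref{eq:family}, its value at any $t>\frac14$ is less than its value at $0$.
So $t^*\le\frac14$, and
\[
\vol Z_{t^*+s}\le e^{\gamma ns}\vol Z_{t^*}\qquad\text{for }0\le s\le\tfrac14.
\]
The convex set swept by $Z_{t^*}$ up to time $s$ lies in $Z_{t^*+s}$.
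Proposition~\ref{prop:sweep} therefore applies to $Z_{t^*}$ and gives
\[
\ln(14K)=\frac\gamma4>\frac{\eps^2}{128}\cdot\frac d{16}\cdot\frac h{d_0m}\ge c\,\frac{dh}m,
\]
as required. \qed
\end{proof}

In particular, such a rule with a bounded number of generators per monomial has ratio $e^{\Omega(d)}$.
For fixed $r$, the monomial rule of Example~\ref{ex:rules} is then already optimal up to the base of the exponential.
For a linear rule, the bad ratio is attained on a one-dimensional polynomial zonotope.

\section{The Trade-off is Tight for One Factor}
\label{sec:tight}

Let $r=1$ and $m\ge d$.
For the next theorem, rescale the factor to $[0,1]$.
Write $p=\sum_{j=0}^mb_jB_j^m$ in the Bernstein basis $B_j^m(x)=\binom mjx^j(1-x)^{m-j}$.
The \emph{Bernstein rule} is the linear rule with
\[
\ell_0(p)=\frac{b_0+b_m}2,\qquad\ell_j(p)=\frac{b_j-b_{j-1}}2\quad(1\le j\le m).
\]
Its zonotope is the Minkowski sum of the edges of the control polygon, placed at the first control point.

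\begin{theorem}\label{thm:bernstein}
For $r=1$ and $m\ge d$, the Bernstein rule is a fully monotone rule with $m$ generators and ratio $d^{3/2}\,2^{d^2/m}$.
\end{theorem}
\begin{proof}
The upper endpoint~\eqref{eq:U} is $U=\frac12(b_0+b_m+\sum_j|b_j-b_{j-1}|)$.
This expression makes sense for any finite sequence.
It does not increase when an entry is deleted, and does not change when a convex combination of two neighbors is inserted between them.
Deleting all entries but one gives $U\ge\max_jb_j\ge\max p$, so the range is enclosed.
De Casteljau's algorithm produces the coefficients of either piece by such insertions and deletions, so the rule is fully monotone.

For the ratio, normalize so that $\|p\|_\infty=\rad(p)=1$.
Markov's inequality~\cite{devore} gives $|p'|\le2d^2$ on $[0,1]$.
Also $\int_0^1|p'|\le2d$, as $p$ has at most $d$ monotone stretches.
Hence $\int_0^1(p')^2\le4d^3$.

We have $p'=\sum_{j=0}^{m-1}c_jB_j^{m-1}$ with $c_j=m(b_{j+1}-b_j)$.
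Derriennic~\cite{derriennic} showed that the operator $f\mapsto m\sum_jB_j^{m-1}\int_0^1B_j^{m-1}f$ has the Legendre polynomial on $[0,1]$ of each degree $k<m$ as an eigenfunction, with eigenvalue $\lambda_k=\prod_{j=1}^k\frac{m-j}{m+j}$.
Let $f$ be the polynomial of degree less than $d$ that it maps to $p'$.
Then $c_j=m\int_0^1B_j^{m-1}f$, and orthogonality gives
\[
\frac1m\sum_jc_j^2=\int_0^1p'f\le\frac1{\lambda_{d-1}}\int_0^1(p')^2\le\frac{4d^3}{\lambda_{d-1}}.
\]
Moreover,
\[
\ln\frac1{\lambda_{d-1}}\le m\int_0^{d/m}\ln\frac{1+u}{1-u}\,du=m\sum_{k\ge1}\frac{(d/m)^{2k}}{k(2k-1)}\le(2\ln2)\frac{d^2}m.
\]
By the Cauchy--Schwarz inequality, the radius $\frac1{2m}\sum_j|c_j|$ of $\cZ(p)$ is at most $d^{3/2}2^{d^2/m}$. \qed
\end{proof}

Some power of $d$ is unavoidable, whatever the number of generators and whether or not the rule is monotone.
This is the classical argument that a cube embeds badly in $L_1$.

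\begin{proposition}\label{prop:floor}
For all $r,d\ge1$, every rule with ratio $K$ has $K\ge(d/2)^{r/2}/\sqrt8$.
\end{proposition}
\begin{proof}
We may assume $d\ge3$.
Let $q=\lceil d/2\rceil$.
The $q$ Hermite--Fej\'er basis polynomials at the zeros of $T_q$ have degree at most $2q-1\le d$, are nonnegative on $[-1,1]$, and sum to one~\cite{fejer}.
Each equals one at its own node and zero at the others.
Their products over the $r$ factors give $f_1,\dots,f_\nu\in\cP$, where $\nu=q^r$, with $\rad(f_k)=\frac12$ and $\rad(\sum_k\sigma_kf_k)\le1$ for all signs $\sigma_k$.

Take $N$ as in~\eqref{eq:sandwich} and choose the signs independently and uniformly.
Khinchin's inequality~\cite{szarek} states that $\mathbb E|\sum_k\sigma_ka_k|\ge(\frac12\sum_ka_k^2)^{1/2}$, and the right side is at least $\sum_k|a_k|/\sqrt{2\nu}$.
Applying this to each $\ell_j$ gives
\[
K\ge\mathbb E\,N\Big(\sum_k\sigma_kf_k\Big)\ge\frac1{\sqrt{2\nu}}\sum_kN(f_k)\ge\sqrt{\nu/8},
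\]
and $\nu\ge(d/2)^r$. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $r=1$, and let $K^*(d,m)$ be the infimum of the ratios of coordinate-free, fully monotone rules with $m$ generators.
For all sufficiently large $d$ and all $m\ge d$,
\[
\ln K^*(d,m)=\Theta\Big(\ln d+\frac{d^2}m\Big),
\]
with absolute implied constants.
In particular, $K^*(d,m)=d^{O(1)}$ if and only if $m=\Omega(d^2/\ln d)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:bernstein} is the upper bound.
For the lower bound, average $\ln K^*\ge cd^2/m-\ln14$, from Theorem~\ref{thm:lower}, with $\ln K^*\ge\frac12\ln d-\ln4$, from Proposition~\ref{prop:floor}. \qed
\end{proof}

\section{Guaranteeing Monotonicity for Midpoint Splits}
\label{sec:midpoint}

Lemma~\ref{lem:first} depends on arbitrarily short times, which correspond to cuts arbitrarily close to an endpoint.
Midpoint splitting makes no such cuts, and we now show that it permits the ratio of Proposition~\ref{prop:floor}.
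We begin with one factor, again on $[-1,1]$.
For an interval $I=[a,b]$, let
\[
\delta_I(p)=p\Big(\frac{a+b}2\Big)-\frac{p(a)+p(b)}2.
\]

\begin{example}
Enclose the range of $p$ by the interval between $p(-1)$ and $p(1)$, widened on each side by $\sum_I|\delta_I(p)|$, where $I$ runs over all intervals obtained from $[-1,1]$ by repeated halving, including $[-1,1]$.
A split introduces the endpoint value $p(0)$, which lies within $|\delta_{[-1,1]}(p)|$ of the old interval.
The same split removes that term from the sum.
So the enclosure cannot grow.
\end{example}

To make this accurate, we combine the terms of each level in a Euclidean norm.
To make it finite, we convert those norms back into zonotopes with the following result of Figiel, Lindenstrauss and Milman~\cite{flm}.
If $E$ is the square root of a positive semidefinite quadratic form of rank at most $\nu$, and $0<\eta\le1$, then there is a sum $\widetilde E$ of at most $C\nu\eta^{-3}$ absolute values of linear functionals with
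\begin{equation}\label{eq:flm}
E\le\widetilde E\le(1+\eta)E.
\end{equation}
The errors $\eta$ have to be absorbed exactly, or monotonicity is lost.

\begin{lemma}\label{lem:onefactor}
On the univariate polynomials of degree at most $2d$, there are at most $Cd$ linear functionals $\ell_0,\ell_1,\dots$, with $\ell_0(1)=1$ and $\ell_j(1)=0$ for $j\ge1$, such that $\Psi(p)=\sum_{j\ge0}|\ell_j(p)|$ satisfies
\[
\|p\|_\infty\le\Psi(p)\le C\sqrt d\,\|p\|_\infty,\qquad\Psi(p\circ\phi)\le\Psi(p)
\]
for every affine map $\phi$ of $[-1,1]$ onto one of its halves.
\end{lemma}
\begin{proof}
Choose the integer $\kappa$ with $2d\le2^\kappa<4d$.
For $k\ge0$, let $E_k(p)^2=\sum_I\delta_I(p)^2$, the sum running over the $2^k$ intervals obtained by $k$ halvings.
Then $E_k(p\circ\phi)\le E_{k+1}(p)$.

Suppose $\|p\|_\infty\le1$.
Then $|\delta_I|\le2$ and $|\delta_I|\le\frac12\int_I|p'|$, so H\"older's inequality gives
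\[
\delta_I^2\le\sqrt2\,|\delta_I|^{3/2}\le\tfrac12|I|^{1/2}\int_I|p'|^{3/2}.
\]
Bernstein's inequality~\cite{devore} gives $|p'(x)|\le2^\kappa(1-x^2)^{-1/2}$, and $\int_{-1}^1(1-x^2)^{-3/4}dx\le8$.
Summing over $I$, with $|I|=2^{1-k}$, we obtain
\begin{equation}\label{eq:levels}
E_k(p)^2\le\min\big(4\cdot2^k,\ 6\cdot2^\kappa\,2^{-(k-\kappa)/2}\big).
\end{equation}
Merge the fine levels into the single quadratic form
\[
H(p)^2=\sum_{j\ge0}2^{j/4}E_{\kappa+j}(p)^2.
\]
By~\eqref{eq:levels}, the series converges and $H(p)\le C\sqrt d\,\|p\|_\infty$ for every $p$.
Also $E_\kappa\le H$ and $H(p\circ\phi)\le2^{-1/8}H(p)$.

Apply~\eqref{eq:flm} to $H$ with $\eta=\frac1{20}$.
This takes $O(d)$ functionals and gives
\[
\widetilde H(p\circ\phi)\le\tfrac{21}{20}\,2^{-1/8}H(p)\le\tfrac{33}{34}H(p).
\]
For $0\le k<\kappa$, apply~\eqref{eq:flm} to $E_k$, which has rank at most $2^k$, with $\eta_k=2^{(k-\kappa)/6}$.
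This takes a further $C\sum_{k<\kappa}2^{(k+\kappa)/2}=O(d)$ functionals.
Put $\mu_0=1$ and $\mu_{k+1}=(1+\eta_k)\mu_k$.
These weights are bounded by an absolute constant, since $\sum_k\eta_k$ is.
Define
\[
R=\sum_{k=0}^{\kappa-1}\mu_k\widetilde E_k+34\mu_\kappa\widetilde H.
\]
Then $R$ vanishes on constants, $R(p)\le C\sqrt d\,\|p\|_\infty$ by~\eqref{eq:levels}, and
\begin{align*}
R(p\circ\phi)&\le\sum_{k=1}^{\kappa}\mu_kE_k(p)+33\mu_\kappa H(p)\\
&\le\sum_{k=1}^{\kappa-1}\mu_kE_k(p)+34\mu_\kappa H(p)\ \le\ R(p)-E_0(p).
\end{align*}

Let $\ell_0(p)=\frac12(p(1)+p(-1))$ and $\ell_1(p)=\frac12(p(1)-p(-1))$, and let the other $\ell_j$ be the functionals that make up $R$.
Thus
\[
\Psi(p)=\max(|p(-1)|,|p(1)|)+R(p)\le C\sqrt d\,\|p\|_\infty.
\]
Since $|p(0)|\le\max(|p(-1)|,|p(1)|)+E_0(p)$, the bound on $R(p\circ\phi)$ gives $\Psi(p\circ\phi)\le\Psi(p)$.
Iterating gives $|p(x)|\le\Psi(p)$ at every dyadic point $x$, and so everywhere by continuity. \qed
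\end{proof}

For several factors we take tensor products.
We use Grothendieck's theorem in its factorization form~\cite{pisier}.
If $\mathcal B$ is a bounded bilinear form on $C(X)\times C(Y)$, with $X$ and $Y$ compact, then there are probability measures $\mu$ on $X$ and $\nu$ on $Y$ such that $|\mathcal B(f,g)|\le2\|\mathcal B\|\,\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}$.

\begin{theorem}\label{thm:midpoint}
There is an absolute constant $C$ such that, for all $r,d\ge1$, there is a linear, midpoint-monotone rule with $(Cd)^r$ generators and ratio $(Cd)^{r/2}$.
\end{theorem}
\begin{proof}
Take the functionals of Lemma~\ref{lem:onefactor}, indexed by a set $J$.
For $\vj\in J^r$, let $\ell_\vj=\ell_{j_1}\otimes\dots\otimes\ell_{j_r}$, where $\ell_{j_k}$ acts on the factor $\alpha_k$.
Use $\ell_{\mathbf 0}$ for the center and the others for the generators.
There are at most $(Cd)^r$ of them.
Put $\Psi_r(p)=\sum_\vj|\ell_\vj(p)|$.

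If every index but $j_k$ is fixed, the sum over $j_k$ is $\Psi$ of a polynomial in $\alpha_k$.
So $\Psi_r(p\circ\phi)\le\Psi_r(p)$ for a midpoint split of any factor.
Applying the bound $\|\cdot\|_\infty\le\Psi$ one factor at a time gives $\|p\|_\infty\le\Psi_r(p)$.
The upper endpoint~\eqref{eq:U} equals $\Psi_r(p+a)-a$ for every large constant $a$.
Hence $U(p)\ge\max_Qp$ and $U(p\circ\phi)\le U(p)$, so we have a midpoint-monotone rule.

It remains to bound the ratio.
Let $V$ be the de la Vall\'ee Poussin operator~\cite{devore}, transferred to $[-1,1]$ by $x=\cos\theta$.
It maps $C[-1,1]$ linearly to polynomials of degree at most $2d$, has norm at most $3$, and fixes polynomials of degree at most $d$.
The bilinear form $\mathcal B(f,\sigma)=\sum_j\sigma_j\ell_j(Vf)$ on $C[-1,1]\times C(J)$ therefore has norm $O(\sqrt d)$.
By Grothendieck's theorem, it has norm at most $\sqrt{Cd}$ on $L^2(\mu)\times L^2(\nu)$ for some probability measures $\mu$ and $\nu$.
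Norms of bilinear forms on Hilbert spaces multiply under tensor products.
So for $p\in\cP$ and any signs $\sigma_\vj$,
\[
\sum_\vj\sigma_\vj\ell_\vj(p)\le(Cd)^{r/2}\,\|p\|_{L^2(\mu^{\otimes r})}\,\|\sigma\|_{L^2(\nu^{\otimes r})}\le(Cd)^{r/2}\|p\|_\infty.
\]
Thus $\Psi_r(p)\le(Cd)^{r/2}\|p\|_\infty$.
The radius of $\cZ(p)$ is at most $\Psi_r(p-a)$ for every constant $a$, and we may choose $a$ so that $\|p-a\|_\infty=\rad(p)$. \qed
\end{proof}

By Lemma~\ref{lem:seminorm} and Proposition~\ref{prop:floor}, both bounds are optimal up to a factor $2^{O(r)}$, even among rules that are neither monotone nor coordinate-free.
The convergence guarantee of~\cite{huang} also carries over.
Under fair splitting the diameters of the pieces tend to zero, and a rule with ratio $K$ enlarges diameters by at most $K$.

\section{Related Work}

Polynomial zonotopes are due to Althoff~\cite{althoff}, and the enclosure analyzed in~\cite{huang} appears in the work of Kochdumper and Althoff~\cite{sparse}.
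In a sequel to~\cite{huang}, Huang, Luo, Sun and Bak~\cite{huang25} modify the representation to address non-monotone error and the loss of sparsity under splitting.
Xie and Alanwar~\cite{xie} use the Chebyshev basis to tighten polynomial zonotope abstractions.
These works design particular enclosures.
We are not aware of an earlier bound that relates monotonicity, accuracy and the number of generators over a general class of zonotope rules.

Full monotonicity is the inclusion monotonicity of interval analysis~\cite{moore}.
Rivlin~\cite{rivlin} studied range bounds from degree-elevated Bernstein coefficients, and Hong and Stahl~\cite{hong} proved that the Bernstein form is inclusion monotone.
The link between $L^2$ approximation and Euclidean norms of Bernstein coefficients appears in~\cite{lutterkort}.
Theorem~\ref{thm:bernstein} adapts these known ideas to zonotopes, and its role is to show that Theorem~\ref{thm:lower} has the right exponent.

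The quantity $\exp\Theta(d^2/m)$ also governs the growth of a polynomial bounded at $m$ equally spaced points, by a theorem of Coppersmith and Rivlin~\cite{coppersmith}.
That theorem underlies the impossibility result of Platte, Trefethen and Kuijlaars~\cite{platte}.
There the $m$ functionals are prescribed.
In Theorem~\ref{thm:lower} they are arbitrary, and the loss comes from monotonicity.

That a polygon invariant under a lightly damped rotation needs many vertices goes back to Dmitriev and Dynkin~\cite{dmitriev}.
Applied to one rotating mode, this planar effect gives a rate of order $\omega/m$.
Proposition~\ref{prop:sweep} gains the factor $n$, which Example~\ref{ex:polygon} shows to be optimal.
Without that factor the exponent in Theorem~\ref{thm:lower} would be $d/m\le1$.

In Section~\ref{sec:midpoint}, the $\delta_I$ are the Faber--Schauder coefficients, and $\sum_kE_k$ is modeled on the scale-invariant Besov seminorm $B^{1/2}_{2,1}$.
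These objects and the Banach space tools~\cite{flm,pisier,szarek} are classical.
The new point is that exact monotonicity, the optimal order of the ratio and the optimal order of the generator count can be had together.

\section{Conclusions}

We measured how far the two concerns of~\cite{huang} can be removed by changing the enclosure.
For midpoint splitting, growth after a split can be eliminated while the overestimation drops from exponential in $d$ to $\Theta(d^{r/2})$ for fixed $r$, and no zonotope rule does better.
For splitting at arbitrary points, a coordinate-free monotone rule has to pay in accuracy or in generators, and for one factor we determined the exchange rate up to constants in the exponent.

The results are asymptotic, and our constants are far from practical.
The midpoint rule also relies on embeddings that are obtained by a random choice.
Our rules see only the current piece and return a zonotope, so the bounds do not cover a method that intersects each enclosure with those of its ancestors.
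For $r\ge2$ and $m$ much larger than $h$, we do not know whether the exponent $dh/m$ is attained.

\begin{thebibliography}{99}

\bibitem{althoff}
Althoff, M.: Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets. In: HSCC (2013)

\bibitem{bak}
Bak, S., Bogomolov, S., Hencey, B., Kochdumper, N., Lew, E., Potomkin, K.: Reachability of Koopman linearized systems using random Fourier feature observables and polynomial zonotope refinement. In: CAV (2022)

\bibitem{coppersmith}
Coppersmith, D., Rivlin, T.J.: The growth of polynomials bounded at equally spaced points. SIAM J. Math. Anal. \textbf{23} (1992)

\bibitem{derriennic}
Derriennic, M.M.: Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. J. Approx. Theory \textbf{31} (1981)

\bibitem{devore}
DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)

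\bibitem{dmitriev}
Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. \textbf{10} (1946)

\bibitem{fejer}
Fej\'er, L.: \"Uber Interpolation. Nachr. Ges. Wiss. G\"ottingen (1916)

\bibitem{flm}
Figiel, T., Lindenstrauss, J., Milman, V.D.: The dimension of almost spherical sections of convex bodies. Acta Math. \textbf{139} (1977)

\bibitem{gardner}
Gardner, R.J., Zhang, G.: Affine inequalities and radial mean bodies. Amer. J. Math. \textbf{120} (1998)

\bibitem{hong}
Hong, H., Stahl, V.: Bernstein form is inclusion monotone. Computing \textbf{55} (1995)

\bibitem{huang}
Huang, Y., Luo, E., Bak, S., Sun, Y.: On the difficulty of intersection checking with polynomial zonotopes. In: ATVA (2023). arXiv:2305.09901

\bibitem{huang25}
Huang, Y., Luo, E., Sun, Y., Bak, S.: Sparse intersection checking for sparse polynomial zonotopes. In: HSCC (2025)

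\bibitem{sparse}
Kochdumper, N., Althoff, M.: Sparse polynomial zonotopes: a novel set representation for reachability analysis. IEEE Trans. Autom. Control \textbf{66} (2021)

\bibitem{lutterkort}
Lutterkort, D., Peters, J., Reif, U.: Polynomial degree reduction in the $L_2$-norm equals best Euclidean approximation of B\'ezier coefficients. Comput. Aided Geom. Design \textbf{16} (1999)

\bibitem{moore}
Moore, R.E.: Interval Analysis. Prentice-Hall (1966)

\bibitem{pisier}
Pisier, G.: Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. \textbf{49} (2012)

\bibitem{platte}
Platte, R.B., Trefethen, L.N., Kuijlaars, A.B.J.: Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev. \textbf{53} (2011)

\bibitem{rivlin}
Rivlin, T.J.: Bounds on a polynomial. J. Res. Nat. Bur. Standards \textbf{74B} (1970)

\bibitem{schneider}
Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press (2014)

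\bibitem{shephard}
Shephard, G.C.: Combinatorial properties of associated zonotopes. Canad. J. Math. \textbf{26} (1974)

\bibitem{szarek}
Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. \textbf{58} (1976)

\bibitem{xie}
Xie, P., Alanwar, A.: Chebyshev polynomial zonotope abstractions for certified reachability of learning-enabled systems. arXiv:2611.23246 (2026)

\end{thebibliography}
\end{document}
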